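\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square]{natbib}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newtheorem{assum}{Assumption}

\title{An elementary convergence analysis of integral Nash equilibrium seeking control for a class of linear agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the practical convergence theorem of Krilašević and Grammatico for integral Nash equilibrium seeking control (I-NESC) in strongly monotone games. From any bounded set of initial states, suitable gains make the squared distance to the equilibrium ultimately $\bigO(D^2)$, where $D$ is the amplitude of a perturbation of fixed waveform. The proof tunes one parameter and does not analyze the parameter estimation error. First, we cover the original hypotheses, which turn out to admit only one agent. Then the same argument covers any number of agents whose costs have Lipschitz gradients and whose perturbations are sinusoids with distinct frequencies. Examples show that individual persistence of excitation is not enough for two agents, and that the bound cannot hold for the unsquared distance.
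\end{abstract}

\section{Introduction}

An extremum seeking controller perturbs the input of a plant and infers a descent direction from the measured cost. The classical scheme, which passes the cost through a washout filter and correlates it with the perturbation, was analyzed in \citep{krstic} by averaging and singular perturbation theory. In \citep{frihauf}, that approach was carried over to games by assigning different frequencies to the players. Another family of schemes treats the gradient as a time-varying parameter and identifies it \citep{guay}, building on the estimator of \citep{adetola}.

The I-NESC law of \citep{kg19} belongs to the second family. Its convergence result, Theorem~2 of that paper, is the subject of this note. The original argument adds Lyapunov functions for the estimator, the plant and the integrator. It imports the estimator inequality from \citep{guay}, needs bounds on the true parameter and its derivative, and then balances four groups of gains against five auxiliary constants. The same estimator is used for constrained games in \citep{kg20}, again with large estimator gains and small leakage.

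We observe that the theorem does not require the estimator to identify anything. With large leakage and a matching forgetting rate, the scaling matrix of the estimator is almost constant, and the controller reduces to a loop of the classical type. One moving average then yields a perturbed gradient flow. Moving averages are a standard device \citep{sanders}, and they underlie the time-delay analysis of extremum seeking in \citep{zhu}. We also borrow the frequency separation of \citep{frihauf} and the time-constant weighting of the Lyapunov function in \citep{kg19}.

\paragraph{Contribution}
\begin{itemize}
\item We prove Theorem~2 of \citep{kg19} under its own hypotheses, from any bounded set of initial states. As in the original argument, the $\bigO(D^2)$ bound is on the squared distance. We use no Lyapunov function for the estimation error and no averaging or singular perturbation theorem.
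\item We show that those hypotheses force the number of agents to be one, and that deleting the assumption responsible makes the statement false. We therefore also prove the conclusion for any number of agents with Lipschitz cost gradients and sinusoidal perturbations of distinct frequencies.
\end{itemize}

\paragraph{Notation}
The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$, and $\col$ stacks vectors. Bold symbols collect the variables of all agents, as in $\bs x=\col(x_1,\dots,x_N)$, and $\bs x_{-i}$ omits the $i$th block. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite.

\section{Problem setup}

Agent $i\in\mathcal I=\{1,\dots,N\}$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$ and measured cost $y_i\in\mathbb R$, related by
\begin{equation}\label{plant}
\dot x_i=-x_i+B_iu_i,\qquad y_i=h_i(\bs x).
\end{equation}
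Let $\bs B=\diag(B_1,\dots,B_N)$. A constant input $\bs u$ drives the state to $\bs B\bs u$, so the steady-state costs and their pseudo-gradient are
\[
J_i(\bs u)\coloneqq h_i(\bs B\bs u),\qquad
F(\bs u)\coloneqq\col\big(\nabla_{u_1}J_1(\bs u),\dots,\nabla_{u_N}J_N(\bs u)\big).
\]

\begin{standing}[Regularity]
Every partial gradient $\nabla_{x_i}h_i$ exists and is a Lipschitz continuous function of $\bs x$.
\end{standing}

\begin{definition}[Nash equilibrium]
We call $\bs u^*$ a Nash equilibrium if $u_i^*$ minimizes $J_i(\cdot,\bs u^*_{-i})$ for every $i\in\mathcal I$.
\end{definition}

\begin{standing}[Strong monotonicity]
There is $\mu>0$ such that $(F(\bs u)-F(\bs v))^\top(\bs u-\bs v)\ge\mu\|\bs u-\bs v\|^2$ for all $\bs u,\bs v$.
\end{standing}

Each $J_i$ is then strongly convex in $u_i$, so the Nash equilibria are the zeros of $F$. There is exactly one zero $\bs u^*$, because $\bs u\mapsto\bs u-\gamma F(\bs u)$ is a contraction for small $\gamma>0$. We write $\bs x^*=\bs B\bs u^*$.

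\section{Integral Nash equilibrium seeking control}

\subsection{Control law}

Let $\phi_i=\col(1,u_i)$ and $e_i=y_i-\hat y_i$. For a vector in $\mathbb R^{1+m_i}$, the superscript $1$ selects the last $m_i$ entries. The I-NESC law of \citep{kg19} is
\begin{subequations}\label{law}
\begin{align}
\dot{\hat y}_i&=\phi_i^\top\hat\theta_i+K_ie_i+c_i^\top\dot{\hat\theta}_i,\qquad
\dot c_i=-K_ic_i+\phi_i,\qquad \dot{\hat\eta}_i=-K_i\hat\eta_i,\label{filters}\\
\dot\Sigma_i&=c_ic_i^\top-k_i\Sigma_i+\sigma_iI,\qquad \Sigma_i(0)=s_iI,\label{Sigma}\\
\dot{\hat\theta}_i&=\Pi_{\Theta_i}(\hat\theta_i,f_i),\qquad
f_i=\Sigma_i^{-1}\big(c_i(e_i-\hat\eta_i)-\sigma_i\hat\theta_i\big),\label{update}\\
\dot{\hat u}_i&=-\hat\theta_i^1/\tau_i,\qquad u_i=\hat u_i+d_i(t),\label{integrator}
\end{align}
\end{subequations}
with positive parameters $K_i,k_i,\sigma_i,s_i,\tau_i$ and with $\hat\theta_i(0)\in\Theta_i$. The operator $\Pi_{\Theta_i}(\hat\theta_i,\cdot)$ projects onto the tangent cone at $\hat\theta_i$ of a closed convex set $\Theta_i$ with $0$ in its interior. The original proof needs the interior condition too, since the parameter being estimated is zero at the equilibrium. Solutions are locally absolutely continuous and maximally extended.

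The perturbations $d_i$ are bounded and piecewise continuous. We call $D=\max_i\sup_t\|d_i(t)\|>0$ their \emph{amplitude} and $\bs d/D$ their \emph{waveform}.

\subsection{Assumptions and convergence}

The first two assumptions are those of \citep{kg19}.

\begin{assum}[Degree of the output]\label{degree}
$B_i^\top\nabla_{x_i}h_i(\bs x)\neq0$ whenever $i\in\mathcal I$ and $\bs x\ne\bs x^*$.
\end{assum}

\begin{assum}[Persistence of excitation]\label{pe}
Each agent has constants $\alpha_i,T_i>0$ with
\begin{equation}\label{peineq}
\int_t^{t+T_i}c_i(r)c_i(r)^\top dr\succeq\alpha_iI\qquad\text{for all }t>0.
\end{equation}
\end{assum}

In the original theorem, $\alpha_i$ and $T_i$ are given before the gains and time constants are chosen. We use only that they do not depend on the time constants $\tau_1,\dots,\tau_N$.

\begin{lem}\label{one}
The Standing Assumptions and Assumption~\ref{degree} imply $N=1$.
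\end{lem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

To include games with several agents, we allow the following alternative to Assumptions~\ref{degree} and~\ref{pe}. It holds in the simulation example of \citep{kg19}.

\begin{assum}[Distinct frequencies]\label{freq}
The full gradients $\nabla h_i$ exist and are Lipschitz continuous. The entries of $\bs d$ are nonzero sinusoids with pairwise distinct positive frequencies.
\end{assum}

\begin{thm}[Practical convergence]\label{main}
Let the Standing Assumptions hold, fix any $K>0$, and consider \eqref{plant}--\eqref{law} with the gains
\begin{equation}\label{gains}
K_i=K,\qquad \sigma_i=\sigma,\qquad k_i=\sigma/s_i .
\end{equation}
Suppose that either
\begin{itemize}
\item[(a)] Assumptions~\ref{degree} and~\ref{pe} hold, or
\item[(b)] Assumption~\ref{freq} holds.
\end{itemize}
Then, for every bounded set of initial states, there is $\sigma^*$ such that, if $\sigma\ge\sigma^*$ and $\min_i\tau_i\ge\tau^*\coloneqq1$, every solution starting in that set exists for all $t\ge0$, is bounded, and satisfies
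\begin{equation}\label{bound}
\limsup_{t\to\infty}\big(\|\bs x(t)-\bs x^*\|^2+\|\bs u(t)-\bs u^*\|^2\big)\le CD^2 .
\end{equation}
The threshold $\sigma^*$ may depend on $D$. The constant $C$ depends only on $(h_i,B_i)_{i\in\mathcal I}$, on $K$ and on the waveform.
\end{thm}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Case (a) is Theorem~2 of \citep{kg19}. The ``$\bigO(D^2)$ neighborhood'' obtained there is a sublevel set of height $\bigO(D^2)$ of a quadratic Lyapunov function, which is what \eqref{bound} expresses. That argument is confined to a sublevel set on which the estimates stay in $\Theta_1\times\dots\times\Theta_N$, and its constant depends on the gains and time constants. Here the bounded set is arbitrary, and $C$ is independent of $\sigma$ and of the $\tau_i$.

\section{Examples}

Two examples explain the form of Theorem~\ref{main}. Its proof does not use them.

\paragraph{Assumption~\ref{degree} cannot simply be deleted}
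Take two scalar agents with $B_1=B_2=1$ and
\[
h_1(\bs x)=-h_2(\bs x)=(x_1-1)^2-(x_2-1)^2,\qquad d_1(t)=d_2(t)=D\sin t .
\]
Then $F(\bs u)=2(\bs u-\bs u^*)$ with $\bs u^*=\col(1,1)$. The Standing Assumptions hold, and the two partial gradients vanish simultaneously only at $\bs x^*$. Start all states except $\Sigma_i$ at zero. Whatever the gains and time constants, the solution has $x_1\equiv x_2$, while $y_i,\hat y_i,\hat\eta_i,\hat\theta_i$ and $\hat u_i$ vanish identically. The signal $c_i$ does not depend on the time constants and approaches $\col\big(1/K_i,\,D\sin(t-\psi_i)/\sqrt{1+K_i^2}\big)$ for some phase $\psi_i$, so Assumption~\ref{pe} holds. Yet $\|\bs u(t)-\bs u^*\|\ge\sqrt2(1-D)$ for all $t$, and \eqref{bound} fails as $D\to0$. Thus several agents need a hypothesis beyond individual excitation.

\paragraph{The square in \eqref{bound} cannot be removed}
Suppose that agent $i$ has a scalar input, $d_i(t)=D\sin t$, and $\Theta_i$ lies in the ball of radius $b$ around the origin. At each peak $t$ of $d_i$, \eqref{integrator} gives $|u_i(t+\pi)-u_i(t)|\ge2D-\pi b/\tau_i$. Hence $\limsup_{t\to\infty}|u_i(t)-u_i^*|\ge D/2$ for all gains and all $\tau_i\ge\pi b/D$. The radius of the neighborhood, unlike its square, cannot be $\bigO(D^2)$ as $D\to0$.

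\section{Conclusion}

Practical convergence of I-NESC from bounded sets follows from a large leakage gain and one moving average. This holds under the original single-agent hypotheses, and for any number of agents with Lipschitz cost gradients and distinct perturbation frequencies. Like the original theorem, ours asserts that suitable gains exist. The gains we exhibit give slow convergence, and we make no claim about the small-leakage tuning simulated in \citep{kg19}.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{one}}\label{appA}

The map $F$ is injective and depends on $\bs u$ only through $\bs B\bs u$, so $\bs B$ is injective. If $N\ge2$, choose $\bs u_{-1}\ne\bs u^*_{-1}$ and let $u_1$ minimize the strongly convex function $J_1(\cdot,\bs u_{-1})$. Then $B_1^\top\nabla_{x_1}h_1$ vanishes at $\bs B\bs u\ne\bs x^*$, contradicting Assumption~\ref{degree}.\hfill$\blacksquare$

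\section{Proof of Theorem~\ref{main}}\label{appB}

In both cases the full gradients $\nabla h_i$ are Lipschitz continuous; in case (a) this is because $N=1$.

Let $R_0$ bound $\|\hat{\bs u}(0)-\bs u^*\|$ on the set of initial states, and let $R>R_0+1$ be a radius, fixed at the end independently of $\sigma$. We work on the maximal interval $[0,t_R)$ on which the solution exists and $\|\hat{\bs u}-\bs u^*\|<R$. Throughout, $\sigma$ is sufficiently large and $S\coloneqq\sqrt\sigma$.

The letter $C$ denotes varying constants that depend only on $(h_i,B_i)_{i\in\mathcal I}$, $K$ and the waveform. The constants in $\bigO(\cdot)$ and the threshold on $\sigma$ may also depend on $R,D,s_i,\Theta_i$ and the set of initial states, but never on $\sigma$, $t$ or the $\tau_i\ge1$.

\paragraph{Reduction of the estimator}
Set $\bar y_i=\hat y_i+\hat\eta_i-c_i^\top\hat\theta_i$ and $z_i=y_i-\bar y_i$. When we differentiate $\bar y_i$ using \eqref{filters}, the terms in $\phi_i$ and $\dot{\hat\theta}_i$ cancel, as they are designed to in \citep{adetola}. This leaves
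\begin{equation}\label{washout}
\dot{\bar y}_i=K(y_i-\bar y_i)=Kz_i .
\end{equation}
Since $\bs u=\bigO(1)$, the stable filters \eqref{plant}, \eqref{filters} and \eqref{washout} give $\bs x,c_i,y_i,\bar y_i,z_i=\bigO(1)$.

By \eqref{Sigma} and \eqref{gains}, $E_i=\Sigma_i-s_iI$ solves $\dot E_i=-k_iE_i+c_ic_i^\top$ with $E_i(0)=0$. Hence $\Sigma_i=s_iI+\bigO(1/\sigma)$. Substituting this and $e_i-\hat\eta_i=z_i-c_i^\top\hat\theta_i$ in \eqref{update}, we get
\begin{equation}\label{f}
s_if_i=c_iz_i-\sigma\hat\theta_i+\bigO(\|\hat\theta_i\|+1/\sigma).
\end{equation}
The projection subtracts from $f_i$ an outward normal vector of $\Theta_i$ at $\hat\theta_i$. That vector has a nonnegative inner product with $\hat\theta_i$, because $0\in\Theta_i$. Therefore
\[
\tfrac{d}{dt}\|\hat\theta_i\|^2\le2\hat\theta_i^\top f_i
\le-2k_i\|\hat\theta_i\|^2+\bigO(\|\hat\theta_i\|^2+\|\hat\theta_i\|)
\le-k_i\|\hat\theta_i\|^2+\bigO(1/\sigma),
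\]
and so
\begin{equation}\label{small}
\hat\theta_i(t)=\bigO(e^{-k_it/2}+1/\sigma).
\end{equation}
By \eqref{integrator}, $\hat{\bs u}$ thus varies by $\bigO(1/S)$ on any interval of length at most $t_0\coloneqq S+1$. All states are bounded on $[0,t_R)$, so $t_R$ is finite only if $\|\hat{\bs u}-\bs u^*\|$ reaches $R$. In particular, $t_R>t_0$. For $t\ge1$, \eqref{small} gives $\hat\theta_i=\bigO(1/\sigma)$, so $\hat\theta_i$ is interior to $\Theta_i$ and $\dot{\hat\theta}_i=f_i$.

\paragraph{Moving average}
For $t\in[t_0,t_R)$, write $\av{v}=\frac1S\int_{t-S}^tv(r)\,dr$ and let $\bs w(t)=\av{\hat{\bs u}}$. Then $\dot w_i=-\av{\hat\theta_i^1}/\tau_i$ and $\av{f_i}=\av{\dot{\hat\theta}_i}=\bigO(1/\sigma)$, so averaging \eqref{f} gives
\begin{equation}\label{corr}
\sigma\tau_i\dot w_i=-\av{c_i^1z_i}+\bigO(1/\sigma).
\end{equation}
To evaluate the right-hand side, we introduce the filtered perturbations
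\[
\dot{\bs a}=-\bs a+\bs d,\qquad \dot{\bs q}=-K\bs q+\bs a,\qquad \bs g=\bs q+\dot{\bs q},\qquad \bs a(0)=\bs q(0)=0 .
\]
Their norms are at most $CD$, and $\dot{\bs g}=-K\bs g+\bs d$. We also use one fact about filters: if $\dot\xi=\kappa(v-\xi)$ with $\kappa\in\{1,K\}$ and $\xi=\bigO(1)$, then averaging $\frac{d}{dr}\|\xi\|\le\kappa(\|v\|-\|\xi\|)$ gives
\begin{equation}\label{rule}
\av{\|\xi\|}\le\av{\|v\|}+\bigO(1/S).
\end{equation}

Fix $t$ and treat $\bs w=\bs w(t)$ as a constant on the window $[t-S,t]$, where $\hat{\bs u}-\bs w=\bigO(1/S)$. Differentiation shows that \eqref{rule} applies to each of the following rows:
\[
\begin{array}{lll}
\xi_1=\bs x-\bs B(\bs w+\bs a), & \kappa=1, & v_1=\bs B(\hat{\bs u}-\bs w),\\[2pt]
\xi_2=c_i^1-w_i/K-g_i, & \kappa=K, & v_2=(\hat u_i-w_i)/K,\\[2pt]
\xi_3=\bar y_i-J_i(\bs w)-K\nabla J_i(\bs w)^\top\bs q,\quad & \kappa=K,\quad & v_3=y_i-J_i(\bs w)-\nabla J_i(\bs w)^\top\bs a .
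\end{array}
\]
The first two rows give $\av{\|\xi_1\|},\av{\|\xi_2\|}=\bigO(1/S)$. Since $y_i=J_i(\bs w+\bs a)+\bigO(\|\xi_1\|)$ and $\nabla J_i$ is Lipschitz continuous, $\av{|v_3|}\le CD^2+\bigO(1/S)$. The third row then gives
\[
\av{|z_i-\dot{\bs q}^\top\nabla J_i(\bs w)|}=\av{|v_3-\xi_3|}\le CD^2+\bigO(1/S).
\]
By \eqref{washout}, $\av{z_i}=\av{\dot{\bar y}_i}/K=\bigO(1/S)$, so the second row also gives $\av{c_i^1z_i}=\av{g_iz_i}+\bigO(1/S)$. For large $\sigma$, \eqref{corr} therefore becomes
\begin{equation}\label{flow}
\sigma\tau_i\dot w_i=-\av{g_i\dot{\bs q}^\top}\nabla J_i(\bs w)+\rho_i,\qquad\|\rho_i\|\le CD^3 .
\end{equation}

Let $\tilde{\bs w}=\bs w-\bs u^*$. In each case we now find functions $V_j(\bs w)$ and constants $\kappa_j>0$, $j\in\mathcal I$, such that on $[t_0,t_R)$
\begin{equation}\label{descent}
C^{-1}\|\tilde w_j\|^2\le V_j\le C\|\tilde{\bs w}\|^2,\qquad
\dot V_j\le-\kappa_j\Big(V_j-CD^2-C\sum_{i>j}\|\tilde w_i\|^2\Big).
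\end{equation}
The rates $\kappa_j$ may depend on all parameters.

\paragraph{Descent in case (a)}
Here $N=1$, and we drop the agent index. We first transfer the excitation from $c$ to $\dot q$. Fix one large $\sigma$ and let $\tau\to\infty$. By \eqref{small}, $t_R\to\infty$ and $\hat u\to\hat u(0)$ uniformly on bounded intervals. Thus \eqref{peineq} also holds for the limit of $c$, which is
\[
c_\infty(r)=\col\big(1/K,\ \hat u(0)/K+g(r)\big)+\bigO(e^{-Kr}).
\]
For a unit vector $\nu$, test that inequality with $\zeta=\col\big(-\nu^\top(\hat u(0)+Kq(t)),\,\nu\big)$. We have $\|\zeta\|\ge1$ and, for $r\in[t,t+T]$,
\[
\zeta^\top c_\infty(r)=\nu^\top\dot q(r)+\int_t^r\nu^\top\dot q+\bigO(e^{-Kt}).
\]
The triangle and Cauchy--Schwarz inequalities yield
\[
\sqrt\alpha\le(1+T)\,\|\nu^\top\dot q\|_{L^2[t,t+T]}+\bigO(e^{-Kt}).
\]
Splitting a long window into intervals of length $T$, we obtain $\lambda>0$ such that $\av{(\nu^\top\dot q)^2}\ge2\lambda D^2$ for all unit $\nu$ and all sufficiently long windows. This is a property of the signal $q/D$, so $\lambda$ can be chosen depending only on $K$ and the waveform.

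Since $g=q+\dot q$ and $q$ is bounded, for large $\sigma$ we have
\[
\nu^\top\av{g\dot q^\top}\nu=\av{(\nu^\top\dot q)^2}+\tfrac12\av{\tfrac{d}{dr}(\nu^\top q)^2}\ge\lambda D^2 .
\]
Take $V=J(w)-J(u^*)$. As $F=\nabla J$ is strongly monotone and Lipschitz continuous, $\frac\mu2\|\tilde w\|^2\le V\le C\|\tilde w\|^2$ and $\|F(w)\|^2\ge2\mu V$. By \eqref{flow} and Young's inequality,
\[
\sigma\tau\dot V\le-\lambda D^2\|F(w)\|^2+CD^3\|F(w)\|\le-\lambda\mu D^2(V-CD^2),
\]
which is \eqref{descent}.

\paragraph{Descent in case (b)}
Up to exponentially decaying terms, the $l$th entry of $\bs q$ is $DQ_l\sin(\omega_lt+\psi_l)$, where $Q_l>0$ depends only on $K$ and the waveform. The $\omega_l$ are distinct, so
\[
\av{\bs g\dot{\bs q}^\top}=D^2\Lambda+\bigO(1/S),\qquad\Lambda=\diag\big(Q_l^2\omega_l^2/2\big)_l .
\]
With $\Lambda_i$ the diagonal block of agent $i$, \eqref{flow} reads, for large $\sigma$,
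\[
\sigma\tau_iD^{-2}\Lambda_i^{-1}\dot w_i=-\nabla_{u_i}J_i(\bs w)+\rho_i',\qquad\|\rho_i'\|\le CD .
\]
Number the agents so that $\tau_1\le\dots\le\tau_N$, and for $j\in\mathcal I$ put
\[
V_j=\sum_{i\le j}\frac{\tau_i}{\tau_j}\,\tilde w_i^\top\Lambda_i^{-1}\tilde w_i,\qquad
\bs p=\col(\tilde w_1,\dots,\tilde w_j,0,\dots,0).
\]
Then $C^{-1}\|\tilde w_j\|^2\le V_j\le C\|\bs p\|^2$. The Standing Assumptions give $\bs p^\top F(\bs u^*+\bs p)\ge\mu\|\bs p\|^2$ and $\|F(\bs w)-F(\bs u^*+\bs p)\|\le C\|\tilde{\bs w}-\bs p\|$. Hence
\[
\frac{\sigma\tau_j}{2D^2}\dot V_j\le-\bs p^\top F(\bs w)+CD\|\bs p\|
\le-\frac\mu2\|\bs p\|^2+CD^2+C\|\tilde{\bs w}-\bs p\|^2,
\]
which implies \eqref{descent}.

\paragraph{The ultimate bound}
Apply \eqref{descent} successively for $j=N,N-1,\dots,1$. Each $V_j$ stays below the larger of its initial value and the supremum of its forcing term. So, on $[t_0,t_R)$,
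\[
\|\tilde{\bs w}(t)\|\le C_0\big(\|\tilde{\bs w}(t_0)\|+D\big),
\]
where $C_0\ge1$ is a constant of type $C$, and in particular is independent of $R$. Now fix $R=C_0(R_0+1+D)+2$. Since $\hat{\bs u}$ varies by $\bigO(1/S)$ over intervals of length $t_0$, for large $\sigma$ we have $\|\tilde{\bs w}(t_0)\|\le R_0+1$ and $\|\hat{\bs u}(t)-\bs w(t)\|\le\min\{1,D\}$. Then $\|\hat{\bs u}-\bs u^*\|\le R-1$ on $[t_0,t_R)$. Hence $t_R=\infty$ and the solution is bounded.

The same induction, applied to upper limits, gives $\limsup_{t\to\infty}\|\tilde{\bs w}\|\le CD$. Since $\bs u-\bs u^*=\tilde{\bs w}+(\hat{\bs u}-\bs w)+\bs d$, also $\limsup_{t\to\infty}\|\bs u-\bs u^*\|\le CD$. Finally, \eqref{plant} gives $\limsup_{t\to\infty}\|\bs x-\bs x^*\|\le\|\bs B\|\limsup_{t\to\infty}\|\bs u-\bs u^*\|$, and \eqref{bound} follows.\hfill$\blacksquare$

\end{document}
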